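# A Square-Root Law and a Three-Halves Exponent for the Number of Evaluations in Exact Lipschitz Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many values of a concave function are needed to find its exact minimum over a known polytope, if $N$ well-chosen values would settle the matter? We study this question for 1-Lipschitz functions and polytopes in the unit ball of $R^n$. We assume that there are $N$ points, unknown to the algorithm, such that each extreme point either is one of them or is shown by their values to be suboptimal by a margin $\varepsilon$. For $n\ge1600$, $\varepsilon\le n^{-15}$ and $1/\varepsilon\le N\le\varepsilon^{-n}$, we prove that the logarithm of the number of evaluations needed is $\sqrt{n\ln N\ln(1/\varepsilon)}$, up to absolute constant factors. In each fixed dimension, $N^{(\lceil n/2\rceil+1)/2}$ evaluations suffice, up to factors polylogarithmic in $N$ and $1/\varepsilon$. For $n=4$ and $\varepsilon\le N^{-6}$, the resulting exponent $3/2$ is optimal. The upper bounds come from one deterministic algorithm, and the lower bounds hold for all randomized algorithms. Only function evaluations are counted.

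**Key words.** Concave minimization, global optimization, oracle complexity, certificates, incidences.

## 1. Introduction

This article concerns the number of function values needed to solve exactly the concave minimization problem (P) given by

$$\min f(x),\quad\text{subject to } x\in X.$$

Here $X$ is a known nonempty polytope in $R^n$, and $f$ is a concave function that can only be evaluated at chosen points. We write $m$ for the optimal value, which is attained at an extreme point of $X$.

Several finite algorithms for problem (P) are available; see Horst and Tuy [13], Shectman and Sahinidis [19], and Locatelli and Thoai [16]. The algorithm of Benson and Sayin [2] uses nothing about $f$ but its values. It can dispose of an extreme point either by evaluating $f$ there or by a lower bound obtained from interpolation on a simplex. Its finiteness rests on the eventual enumeration of all extreme points. In their experiments, however, the effort did not follow the size of the problem, and they attributed this to the structure of the instances.

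This raises two questions. What structure makes an instance easy? And how far can an algorithm profit from that structure without being told it?

To state the questions precisely, let $B$ be the closed Euclidean unit ball. We assume throughout that $X\subseteq B$ and that $f$ is concave and 1-Lipschitz on $2B$. For a finite nonempty set $Z\subseteq B$, put

$$F_Z(x)=\min\{\ell(x)\mid \ell\text{ affine},\ \|\nabla\ell\|\le1,\ \ell(z)\ge f(z)\text{ for all }z\in Z\}.$$

The function $F_Z$ is concave and 1-Lipschitz, agrees with $f$ on $Z$, and is at most $f$ on $B$. It is therefore the best lower bound that the values on $Z$ justify. In particular, on any simplex with vertices in $Z$, it is at least the affine interpolant of $f$.

Call $Z$ an *$\varepsilon$-certificate* if every extreme point $v$ of $X$ satisfies

$$v\in Z\qquad\text{or}\qquad F_Z(v)\ge m+\varepsilon.$$

Thus every extreme point is either enumerated or fathomed with margin $\varepsilon$. The size of the smallest certificate measures the work of an ideal combination of enumeration and bounding. The set of all extreme points is always a certificate, but far smaller ones may exist.

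For an integer $N\ge2$ and $0<\varepsilon\le1/2$, consider the instances that have an $\varepsilon$-certificate of at most $N$ points. Let $E(n,N,\varepsilon)$ be the least number of evaluations with which a randomized algorithm can find, on each such instance, an optimal extreme point with probability at least $2/3$. We prove the following results.

(i) **The square-root law.** If $n\ge1600$, $\varepsilon\le n^{-15}$ and $1/\varepsilon\le N\le\varepsilon^{-n}$, then, with absolute implied constants,
$$\ln E(n,N,\varepsilon)=\Theta\Big(\sqrt{n\,\ln N\,\ln(1/\varepsilon)}\Big).$$
In particular, $E(n,N,1/N)=N^{\Theta(\sqrt n)}$ for $n\ge1600$ and $N\ge n^{15}$.

(ii) **Arbitrarily small margins.** For every $n$ there is a constant $C_n$ such that
$$E(n,N,\varepsilon)\le C_n\,N^{(\lceil n/2\rceil+1)/2}\,\ln^{C_n}(2N)\,\ln^3(2/\varepsilon).$$

(iii) **The exponent in dimension four.** If $N$ is large and $\varepsilon\le N^{-6}$, then $E(4,N,\varepsilon)=\Omega(N^{3/2}/\ln^{5/2}N)$. Hence the exponent in (ii) is optimal for $n=4$.

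A net that resolves all 1-Lipschitz functions on $B$ to accuracy $\varepsilon$ has roughly $\varepsilon^{-n}$ points. Result (i) says that, on a logarithmic scale, the cost of problem (P) is the geometric mean of the size of this net and the size of the certificate. It also shows that no algorithm has an evaluation bound $C_n(N/\varepsilon)^A$ with $A$ independent of $n$.

The closest earlier work that we know is that of Har-Peled, Jones and Rahul [12]. They give instance-dependent query bounds, in low dimensions, for locating given points relative to an unknown convex body. Instance-dependent bounds for certified Lipschitz optimization, without concavity, are due to Bachoc, Cesari and Gerchinovitz [1] and Zhao [21]. Worst-case bounds for approximate containment in a convex body given by an oracle appear in Eisenbrand et al. [8].

Several of our tools come from elsewhere. The doubling and elimination of weights follows Littlestone [15], Clarkson [7], and Brönnimann and Goodrich [4]. Theorem 2 is a weighted form of the bound of Chan and Har-Peled [5] on incidences between points and halfspaces. A related square-root phenomenon for matrices of low rank was found by Lovett [17]. The hard instances use integer grids of the kind employed by Elekes [9] and Brass and Knauer [3], together with a quadratic lifting as in Erickson [10].

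Section 2 establishes the geometric facts on which the algorithm rests. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the test problems that give the lower bounds.

## 2. Theoretical Prerequisites

For an affine function $\ell$ on $R^n$, let

$$H(\ell)=\{(x,t)\in R^{n+1}\mid t>\ell(x)\}.$$

All measures below are probability measures with finite support. The *depth* of a point $y\in R^{n+1}$ with respect to a measure $\nu$ is the least mass of a closed halfspace containing $y$. A point of positive depth lies in the convex hull of the support of $\nu$. Put $h=\lceil n/2\rceil$, and let $C_n$ denote constants that depend only on $n$.

We use the following standard facts [6, 18, 20].

(a) Every measure on $R^{n+1}$ has a *centerpoint*, that is, a point of depth at least $1/(n+2)$. By conditioning, a convex set of mass $\alpha>0$ contains a point of depth at least $\alpha/(n+2)$.

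(b) With probability at least $3/4$, every open halfspace that misses a sample of $s$ independent points has mass at most $C_n\ln(2s)/s$.

(c) For $0<\theta<1$, the empirical measure of some multiset of at most $C_n\theta^{-3}$ points approximates the mass of every open or closed halfspace within $\theta$.

(d) The halfspaces $H(\ell)$ cut at most $(s+1)^{n+1}$ different subsets out of $s$ points.

(e) A polytope in $R^{n+1}$ defined by $s$ inequalities has a triangulation with at most $C_ns^h$ simplices.

(f) A ball of radius $R$ in $R^d$ contains a $\rho$-net of at most $(1+2R/\rho)^d$ points.

Let $\nu$ be a measure on $B\times[-1,1]$, and let $\mu$ be a measure on affine functions whose gradients have norm at most one. Call the pair *$\delta$-dense* if $\nu(H(\ell))\ge\delta$ for every $\ell$ in the support of $\mu$. Call $y=(x,t)$ a *$(Q,\eta)$-test point* if

$$\operatorname{depth}_\nu(y)\ge1/Q\qquad\text{and}\qquad\mu\{\ell\mid t\ge\ell(x)-\eta\}\ge1/Q.$$

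In the algorithm, $\nu$ will describe possible certificate points and $\mu$ possible supporting functions of $f$. An evaluation at a test point will rule out a fraction $1/Q$ of one or the other. The first result is the source of the square-root law.

**THEOREM 1.** *Let $0<\delta\le1/2$ and $0<\eta\le1$. For every integer $k\ge1$, every $\delta$-dense pair has a $(Q,\eta)$-test point with*

$$Q=\max\Big\{2\delta^{-2k},\ 4k(n+2)\,\delta^{-2}\,(18/\eta)^{(n+1)/k}\Big\}.$$

*For a suitable $k$, with an absolute implied constant,*

$$\ln Q=O\Big(\ln(1/\delta)+\sqrt{n\ln(1/\delta)\ln(2/\eta)}\Big).\tag{1}$$

*Proof.* We show that almost every sample of $2k$ points has a subsample whose mean is close to a deep point. The removal of one point at a time is modeled on density-restoring arguments such as the one in [11].

Let $D$ be the set of points of depth at least $1/Q$. It is the intersection of the convex hulls of those subsets of the support of $\nu$ whose mass exceeds $1-1/Q$. Hence $D$ is a polytope, and it is nonempty by (a).

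Put $\rho=\eta/3$. For each $y$ at distance greater than $\rho$ from $D$, fix a closed halfspace $K(y)$ that misses $D$ and contains the ball of radius $\rho$ about $y$. By (a),

$$\nu(K(y))<(n+2)/Q.\tag{2}$$

Draw $a_1,\dots,a_{2k}$ independently from $\nu$. Their sum has norm at most $2\sqrt2\,k$. By (f), there is a fixed set $\Sigma$ of at most $(18/\eta)^{n+1}$ points such that the sum is always within $k\rho$ of some $\sigma\in\Sigma$. Choose such a $\sigma$.

We now remove points from the sample. Suppose that $a_{i_1},\dots,a_{i_s}$ have been removed, where $0\le s<k$, and put

$$y_s=\frac{\sigma-a_{i_1}-\dots-a_{i_s}}{2k-s}.$$

The mean of the remaining points is within $\rho$ of $y_s$. If $y_s$ is within $\rho$ of $D$, stop and call the sample *good*. Otherwise the mean lies in $K(y_s)$. Then some remaining point lies in $K(y_s)$, and we remove it as $a_{i_{s+1}}$. Call the sample *bad* if $k$ points are removed.

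Fix $\sigma\in\Sigma$ and distinct indices $i_1,\dots,i_k$. With these fixed, $y_s$ depends only on $a_{i_1},\dots,a_{i_s}$. By independence and (2), the probability that $K(y_s)$ is defined and contains $a_{i_{s+1}}$ for every $s<k$ is at most $((n+2)/Q)^k$. Summing over $\sigma$ and the indices gives

$$\Pr[\text{bad}]\le(18/\eta)^{n+1}\Big(\frac{2k(n+2)}{Q}\Big)^k\le\frac{\delta^{2k}}2.$$

For each $\ell$ in the support of $\mu$, the whole sample lies in $H(\ell)$ with probability at least $\delta^{2k}$. With probability at least $\delta^{2k}/2$, it does so and is good. Averaging over $\ell$, we find one good sample that lies in $H(\ell)$ for a set of functions $\ell$ of mass at least $\delta^{2k}/2\ge1/Q$.

The mean of some part of this sample is within $2\rho$ of a point $y=(x,t)\in D$. That mean lies in $H(\ell)$ for each of these functions. Since $(x,t)\mapsto t-\ell(x)$ is $\sqrt2$-Lipschitz, we get $t-\ell(x)\ge-2\sqrt2\rho\ge-\eta$. Thus $y$ is a test point.

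To obtain (1), take $k=\big\lceil\sqrt{(n+1)\ln(18/\eta)/\ln(1/\delta)}\,\big\rceil$. ∎

In fixed dimension the tolerance $\eta$ can be removed.

**THEOREM 2.** *For $0<\delta\le1/2$, every $\delta$-dense pair has a $(Q,0)$-test point with*

$$Q=C_n\,\delta^{-(h+1)/2}\ln^{C_n}(2/\delta).$$

*Proof.* In this proof, $\lesssim$ and $\gtrsim$ suppress factors of the form $C_n\ln^{C_n}(2/\delta)$. We first prove a claim that holds for any measure $\nu'$ on $R^{n+1}$ and any measure $\mu'$ on affine functions.

*Claim.* Let $1\le r\le2/\delta$, and suppose that $\nu'(H(\ell))\le2/r$ on the support of $\mu'$. Then there is a set of functions of mass $\gtrsim r^{-h}$ such that the union of their halfspaces has mass $\lesssim1/r$.

For $r<4$, take all the functions. Otherwise draw $\lfloor r/4\rfloor$ points from $\nu'$. Each $H(\ell)$ with $\ell$ in the support misses the sample with probability at least $1/2$. Hence there is a sample that has property (b) and is missed by functions of total mass at least $1/4$.

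The affine functions whose halfspaces miss this sample form a polyhedron in the space of coefficients. Intersect it with a box containing the support of $\mu'$, and triangulate by (e). Some simplex has mass $\gtrsim r^{-h}$. For every $\ell$ in this simplex, $H(\ell)$ is contained in the union of the halfspaces of the at most $n+2$ vertices. Each of these has mass $\lesssim1/r$ by (b). This proves the claim.

The inequality $t>g\cdot x+\beta$ is equivalent to $-\beta>x\cdot g-t$. Therefore the claim also holds with the roles of points and functions exchanged.

Now divide the functions into dyadic classes according to $\nu(H(\ell))$. For some $\sigma\in[\delta,1]$, the functions with $\sigma\le\nu(H(\ell))<2\sigma$ have mass $\gtrsim1$. Apply the claim to them with $r=\sigma^{-1/2}$. We obtain a set $L_1$ with $\mu(L_1)\gtrsim\sigma^{h/2}$ whose halfspaces have a union of mass $\alpha\lesssim\sigma^{1/2}$.

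Let $\mu_1$ be $\mu$ conditioned on $L_1$, and put $d(a)=\mu_1\{\ell\mid a\in H(\ell)\}$. The mean of $d$ under $\nu$ is at least $\sigma$. Points with $d(a)<\sigma/(2\alpha)$ contribute at most $\sigma/2$ to it. Hence, for some $\tau$ with $\sigma/(2\alpha)\le\tau\le1$, the set $A_2=\{a\mid\tau\le d(a)<2\tau\}$ satisfies $\nu(A_2)\gtrsim\sigma/\tau$. Note that $\tau\gtrsim\sigma^{1/2}$.

Apply the exchanged form of the claim with $r=1/\tau$. It gives $A_3\subseteq A_2$ with

$$\nu(A_3)\gtrsim\sigma\tau^{h-1}\gtrsim\delta^{(h+1)/2},$$

such that $L_3=\{\ell\in L_1\mid H(\ell)\cap A_3\neq\emptyset\}$ satisfies $\mu_1(L_3)\lesssim\tau$. Also $\mu_1(L_3)\ge\tau$, so $\mu(L_3)\gtrsim\delta^{(h+1)/2}$.

Let $\nu_3$ and $\mu_3$ be the measures conditioned on $A_3$ and $L_3$. Under their product, $a\in H(\ell)$ has probability at least $\rho=\tau/\mu_1(L_3)\gtrsim1$. Thus functions of $\mu_3$-mass at least $\rho/2$ satisfy $\nu_3(H(\ell))\ge\rho/2$.

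Apply (c) to $\nu_3$ with $\theta=\rho/(8(n+2))$, obtaining a multiset $S$ with $|S|\lesssim1$. Each of these functions cuts at least $\rho|S|/4$ elements out of $S$. By (d), functions of $\mu_3$-mass $\gtrsim1$ cut out the same elements. Let $y$ be a centerpoint of these elements. Then $y\in H(\ell)$ for all of these functions. Moreover, every closed halfspace containing $y$ contains at least $2\theta|S|$ elements of $S$, and so has $\nu_3$-mass at least $\theta\gtrsim1$. Multiplying by $\mu(L_3)$ and $\nu(A_3)$ completes the proof. ∎

The algorithm must also construct approximate supporting functions from values alone. Randomized finite differences are used for this purpose in [14]. We need the following deterministic version.

**THEOREM 3.** *Given $x\in B$ and $0<\eta\le1$, one can find, with $O(n\ln(2n/\eta))$ evaluations, an affine function $\varphi$ such that $\varphi(x)=f(x)$ and $f\le\varphi+\eta$ on $B$.*

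*Proof.* Put $\theta=\eta/(12n)$, $K=\lceil2/\theta\rceil+1$, $x^0=x$ and $\rho_0=\eta/4$. For $i=1,\dots,n$, put $\lambda_i=\rho_{i-1}/(2K)$ and consider the quotients

$$s_k=\frac{f(x^{i-1}+(k+1)\lambda_ie_i)-f(x^{i-1}+k\lambda_ie_i)}{\lambda_i},\qquad 0\le k<K.$$

We have $s_0-s_{K-1}\le2\le\theta(K-1)$. If an interval of indices $[a,b]$ satisfies $s_a-s_b\le\theta(b-a)$, then so does one of its halves. Bisection therefore finds, with $O(\ln K)$ evaluations, an index $k$ such that $s_{k-1}-s_k\le\theta$. Set

$$x^i=x^{i-1}+k\lambda_ie_i,\qquad \hat g_i=s_k,\qquad\rho_i=\theta\lambda_i.$$

Since $\|x^i-x^{i-1}\|\le\rho_{i-1}/2$ and $\rho_i\le\rho_{i-1}/2$, we have $\|x^n-x^i\|\le\rho_i$ for all $i$. Hence the forward and backward quotients at $x^n$ with step $\lambda_ie_i$ differ from those at $x^i$ by at most $2\theta$.

Let $g$ be a supergradient of $f$ at $x^n$. Its $i$th coordinate lies between the two quotients at $x^n$, so $|g_i-\hat g_i|\le3\theta$. Put $\varphi(u)=f(x)+\hat g\cdot(u-x)$. Since $\|g\|\le1$, every $u\in B$ satisfies

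$$f(u)\le f(x^n)+g\cdot(u-x^n)\le\varphi(u)+2\rho_0+6\theta\sqrt n\le\varphi(u)+\eta.\qquad∎$$

## 3. The Algorithm

### 3.1. ALGORITHM STATEMENT

The algorithm takes $N$ and $\varepsilon$ as parameters. By subtracting a constant, we may assume that $f(0)=0$, so that $|f|\le1$ on $B$. Put $\eta=\varepsilon/16$ and $\delta=1/(2N)$. Let $Q$ be the smaller of the values supplied by (1) and by Theorem 2.

Using (f), choose two finite sets, each with at most $(5/\eta)^{n+1}$ elements.

- The set $G\subseteq B\times[-1,1]$ contains, for every $(z,t)\in B\times[-1,1]$, a point $(u,s)$ with $\|u-z\|+|s-t|\le\eta$.
- The set $L^0$ consists of affine functions whose gradients have norm at most one. Every affine $\ell$ with $\|\nabla\ell\|\le1$ and $|\ell(0)|\le2$ is within $\eta$ of some member of $L^0$ throughout $B$.

Put $\Lambda=\ln2+(n+1)\ln(5/\eta)$ and $T=(6N+2Q)\Lambda+1$.

The procedure LEVEL$(\gamma)$ tries to evaluate every extreme point whose value is at most $\gamma-\eta$. It keeps weights $w$ on $G$, a list $L$ of functions that may still approximate a supporting function of $f$, and the set $U$ of extreme points that it has not evaluated.

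**Step 0.** Set $w\equiv1$ and $L=L^0$. Let $U$ be the set of all extreme points of $X$.

**Step $k$, $k\ge1$.**

**k.1.** Call $\ell\in L$ *active* if $\ell(v)\le\gamma$ for some $v\in U$. If no function is active, stop with success. Otherwise, if $k>T$, stop with failure.

**k.2.** If some active $\ell$ satisfies $w(H(\ell+5\eta))\le\delta\,w(G)$, choose one and do the following. Double the weights of the points in $H(\ell+5\eta)$. Choose $v\in U$ with $\ell(v)\le\gamma$, evaluate $f(v)$, and remove $v$ from $U$. Go to step $k+1$.

**k.3.** Otherwise let $\nu=w/w(G)$, and let $\mu$ be uniform on the functions $\ell+5\eta$ with $\ell$ active. This pair is $\delta$-dense. Find a $(Q,\eta)$-test point $(x,t)$ and evaluate $f(x)$.

**k.4.** If $f(x)\ge t-2\eta$, remove from $L$ every $\ell$ with $\ell(x)<f(x)-\eta$, and go to step $k+1$.

**k.5.** Otherwise compute $\varphi$ by Theorem 3 at $x$, set to zero the weights of the points in $H(\varphi+2\eta)$, and go to step $k+1$.

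The points of depth at least $1/Q$ form a polytope. Step k.3 can therefore be carried out by solving finitely many linear programs, without evaluating $f$.

The main algorithm bisects on $\gamma$. It starts with $a=-1$ and $b=2$. While $b-a>\eta$, it calls LEVEL$(\gamma)$ with $\gamma=(a+b)/2$, and sets $a=\gamma$ after success or $b=\gamma$ after failure. It returns the best extreme point $x^c$ evaluated in any call.

### 3.2. CONVERGENCE

The behavior of a single call is described by the following result.

**THEOREM 4.** (i) *If* LEVEL$(\gamma)$ *succeeds, then it has evaluated every extreme point $v$ with $f(v)\le\gamma-\eta$.*

(ii) *If there is an $\varepsilon$-certificate of at most $N$ points and $\gamma\le m+8\eta$, then* LEVEL$(\gamma)$ *succeeds.*

*Proof.* (i) A supporting affine function of $f$ at $v$ has gradient of norm at most one, and its value at the origin lies in $[-2,2]$. Let $\ell\in L^0$ approximate it within $\eta$. Then $\ell\ge f-\eta$ on $B$, so $\ell$ is never removed from $L$. Also $\ell(v)\le\gamma$, so $\ell$ is active as long as $v\in U$. Success is therefore possible only after $v$ has been evaluated.

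(ii) Let $Z$ be the certificate. For each $z\in Z$, choose a *representative* $(u,s)\in G$ with $\|u-z\|+|s-f(z)|\le\eta$. Every function $\varphi$ computed in step k.5 satisfies

$$s\le f(u)+\eta\le\varphi(u)+2\eta.$$

Hence the weight of a representative is never set to zero.

Consider an execution of step k.2 in which $v\notin Z$. Put $\Delta=\max_{z\in Z}(f(z)-\ell(z))$. The function $\ell+\Delta$ is feasible in the definition of $F_Z$, so

$$\gamma+\Delta\ge\ell(v)+\Delta\ge F_Z(v)\ge m+16\eta.$$

Thus $\Delta\ge8\eta$. The representative of a point attaining $\Delta$ satisfies $s-\ell(u)\ge7\eta$, so its weight is doubled. Since $v$ leaves $U$, there are at most $N$ executions of step k.2 in which $v\in Z$.

Step k.2 multiplies the total weight by at most $1+\delta$. In step k.5, the open halfspace $H(\varphi+2\eta)$ contains the test point, so the total weight is multiplied by at most $1-1/Q$. After $k_2$ doublings and $k_5$ executions of step k.5, comparison of the heaviest representative with the total weight gives

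$$2^{(k_2-N)/N}\le|G|\exp\Big(\frac{k_2}{2N}-\frac{k_5}{Q}\Big).$$

Taking logarithms, we obtain $(\ln2-\tfrac12)k_2/N+k_5/Q\le\Lambda$. Therefore $k_2\le6N\Lambda$ and $k_5\le Q\Lambda$.

Finally, at least a fraction $1/Q$ of the active functions satisfy $t\ge\ell(x)+4\eta$ at the test point. If $f(x)\ge t-2\eta$, step k.4 removes all of these. The set of active functions never grows, so this happens at most $Q\Lambda+1$ times.

These three bounds also apply to the procedure without its stopping rule for failure. That procedure can thus complete at most $T$ steps, after which no function is active. Hence LEVEL$(\gamma)$ succeeds. ∎

The upper bounds now follow.

**THEOREM 5.** *If the instance has an $\varepsilon$-certificate of at most $N$ points, then the algorithm returns an exact optimal extreme point. Its number of evaluations is at most*

$$\exp\Big(C\ln N+C\sqrt{n\ln N\ln(1/\varepsilon)}\Big),$$

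*where $C$ is an absolute constant, and also at most*

$$C_n\,N^{(\lceil n/2\rceil+1)/2}\ln^{C_n}(2N)\,\ln^3(2/\varepsilon).$$

*Proof.* By Theorem 4, the bisection maintains two properties. Every extreme point with value at most $a-\eta$ has been evaluated, and $b>m+8\eta$. Both hold initially because $|f|\le1$ on $B$. At termination, $a-\eta\ge b-2\eta>m$. Hence an optimal extreme point has been evaluated.

There are $O(\ln(2/\varepsilon))$ calls. Each completes at most $T$ steps, and by Theorem 3 each step uses $O(n\ln(2n/\varepsilon))$ evaluations. The total is

$$O\big(n^2(N+Q)\ln^3(2n/\varepsilon)\big).$$

Substituting the values of $Q$ from Theorems 1 and 2 gives the two bounds. ∎

### 3.3. COMPUTATIONAL BENEFITS AND LIMITATIONS

First, the bounds depend on neither the number of constraints nor the number of extreme points of $X$. The concave interpolant of $N$ values can have on the order of $N^{\lceil n/2\rceil}$ affine pieces. For $n\ge3$, Theorem 5 uses a smaller power of $N$ than this.

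Second, $N$ and $\varepsilon$ need not be known. By Theorem 4(i), the inequality $f(x^c)\le a-\eta$ proves optimality whatever parameters were used. One may therefore interleave runs with $N=2^i$ and $\varepsilon=2^{-2^j}$ for $i,j\ge1$, giving run $(i,j)$ a share of the evaluations proportional to $(ij)^{-2}$, until one run passes this test. This changes the bounds only by constants and polylogarithmic factors.

Third, a positive margin cannot be dispensed with. Let $n\ge2$, $X=[-1/n,1/n]^n$ and $\sigma\in\{-1,1\}^n$, and put

$$f(x)=-n^{-1/2}\max\big\{\|x\|_1-\min_i|x_i|,\ \sigma\cdot x\big\}.$$

The first term of the maximum is the sum of the $n-1$ largest numbers $|x_i|$, so $f$ is concave and 1-Lipschitz. The $2n+1$ values at $\pm e_i$ and $\sigma/n$ prove, with margin zero, that $\sigma/n$ is optimal. No other extreme point is optimal. However, the second term exceeds the first only in the open orthant of $\sigma$. Finding $\sigma$ therefore takes on the order of $2^n$ evaluations.

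Finally, Theorem 5 bounds evaluations and not running time. The sets $G$, $L^0$ and $U$ can be exponentially large, and no efficient method for finding test points is claimed.

## 4. Test Problems and Lower Bounds

We now construct problems that have a small certificate hidden among many similar points. Let $j$, $k$ and $q$ be positive integers such that

$$4kj^2\le n,\qquad q\ge4(n+2),\qquad q\text{ is even}.\tag{3}$$

Write $[q]=\{1,\dots,q\}$.

A *mark* is a point $(x,t)\in R^{n+1}$ indexed by $a^i\in[q]^j$ and $y_i\in[2jq^2]$, $i=1,\dots,k$. For each $i$, the vector $x$ lists all monomials of degree one or two in $(a^i,y_i)$ except $y_i^2$. There are at most $4j^2$ of these for each $i$, and the unused coordinates of $x$ are zero. The height of the mark is

$$t=q^5\Big(a^1_1-\frac{q+1}2\Big)-\sum_{i=1}^ky_i^2.$$

A *cut* is an affine function $\ell$ indexed by $b^i\in[q]^j$ and $\beta_i\in[jq^2]$, $i=1,\dots,k$. It is defined by

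$$\ell(x)=t+\sum_{i=1}^k(y_i-a^i\cdot b^i-\beta_i)^2.$$

The terms $y_i^2$ cancel on the right, and the remaining monomials are read as coordinates of $x$. A mark and a cut are *incident* if $\ell(x)=t$.

There are $P=(2jq^{j+2})^k$ marks and $M=(jq^{j+2})^k$ cuts. Put $I=q^{kj}$. The construction has three properties.

(A) *For every mark and cut, $\ell(x)-t$ is zero or at least one. Moreover, $\|x\|\le q^5$ and $\|\nabla\ell\|\le q^6$.*

Indeed, $\ell(x)-t$ is a sum of squares of integers. By (3), the coordinates of $x$ are at most $q^4$, and those of $\nabla\ell$ are at most $2q^5$ in absolute value.

(B) *Each cut is incident with exactly $I$ marks, half of positive and half of negative height. Each mark is incident with at most $I$ cuts. Two different cuts share at most $I/q$ marks.*

Given the cut, the vectors $a^i$ determine the numbers $y_i$. Given the mark, the vectors $b^i$ determine the numbers $\beta_i$. Since $\sum y_i^2\le q^5/4$, the sign of $t$ is that of $a^1_1-(q+1)/2$. Incidence with a second cut imposes a nontrivial affine equation on some $a^i$.

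(C) *No $r$ marks are all incident with the same $r$ cuts, where $r=2$ if $j=k=1$, and $r=q^{kj/2}+1$ if $j$ is even.*

The first case follows from (B). For the second, take nonempty sets of marks and cuts that are all mutually incident. For each $i$, the differences of their vectors $a^i$ are orthogonal to the differences of their vectors $b^i$. The two affine hulls therefore have dimensions adding up to at most $j$. A flat of dimension $d$ contains at most $q^d$ points of $[q]^j$. Hence the product of the sizes of the two sets is at most $q^{kj}$.

**THEOREM 6.** *Assume (3), let $r$ be as in* (C), *and put $\Gamma=4(n+2)^2\ln(P+1)$. If*

$$2\Gamma r\le I,\qquad N\ge21\,\Gamma\,(2jq^2)^k,\qquad\varepsilon\le q^{-12},$$

*then $E(n,N,\varepsilon)+1\ge M/(5\Gamma r)$.*

*Proof.* We construct instances in the ball of radius $q^5$, with $q^6$-Lipschitz objectives and margin $\kappa=1/(n+2)$. Replacing $f(x)$ by $q^{-11}f(q^5x)$ gives the required normalization and a margin of at least $q^{-12}$.

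*The feasible region.* For each cut $\ell$, take a centerpoint of its incident marks of positive height and a centerpoint of those of negative height. The segment joining them contains a point $(z_\ell,0)$, and $\ell(z_\ell)=0$. Let $X$ be the convex hull of all the points $z_\ell$.

If an affine function $\psi$ satisfies $\psi(z_\ell)<0$, then $H(\psi)$ contains one of the two centerpoints. Consequently,

$$\psi(z_\ell)<0\ \Longrightarrow\ H(\psi)\text{ contains at least }\tfrac{I}{2(n+2)}\text{ marks incident with }\ell.\tag{4}$$

*The objective.* Let $W$ be a set of marks. Call an affine function $\psi$ *admissible for $W$* if $\|\nabla\psi\|\le q^6$ and $H(\psi)$ contains fewer than $r$ marks, none of them in $W$. Let $f_W$ be the pointwise minimum of the admissible functions.

The admissible functions form a nonempty closed set, and each lies on or above some mark. Hence the minimum is attained, and $f_W$ is concave and $q^6$-Lipschitz on $R^n$. Every $(x,t)\in W$ satisfies $f_W(x)\ge t$. Since $r\le I/(2(n+2))$, (4) shows that $f_W(z_\ell)\ge0$ for every cut $\ell$.

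Now put each mark into $W$ independently with probability $p=\Gamma/I$. Independently, choose a cut $\ell^*$ uniformly at random. Set

$$f=\min\{f_W,\ \ell^*-\kappa\}.$$

*A small certificate is likely to exist.* Fix $\ell^*$. A given set of at least $I/(4(n+2))$ marks misses $W$ with probability at most $(P+1)^{-(n+2)}$. By (d), the following statement fails with probability at most $1/(P+1)\le1/20$: whenever $H(\psi)$ contains at least $I/(4(n+2))$ marks not incident with $\ell^*$, one of these marks belongs to $W$.

By Markov's inequality, $|W|\le20\Gamma(2jq^2)^k$ also fails with probability at most $1/20$. Suppose that both statements hold.

Let $Z$ consist of $z_{\ell^*}$ and the points $x$ with $(x,t)\in W$. Then $|Z|\le N$. Let $\psi$ be affine with $\psi\ge f$ on $Z$. By (A), every $(x,t)\in W$ that is not incident with $\ell^*$ satisfies $f(x)\ge t$, and so lies outside $H(\psi)$. Hence $H(\psi)$ contains fewer than $I/(4(n+2))$ marks not incident with $\ell^*$.

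A cut $\ell\neq\ell^*$ shares at most $I/q\le I/(4(n+2))$ marks with $\ell^*$. It follows from (4) that $\psi(z_\ell)\ge0$. Thus $F_Z(z_\ell)\ge0$ for all $\ell\neq\ell^*$, whereas $f(z_{\ell^*})=-\kappa$.

We conclude that, with probability at least $9/10$, the set $Z$ is a $\kappa$-certificate of at most $N$ points and $z_{\ell^*}$ is the only optimal extreme point. An algorithm as in the definition of $E$ must therefore return $z_{\ell^*}$ with probability at least $3/5$.

*The optimal point is hard to find.* Put $K=E(n,N,\varepsilon)+1$. Fix the random choices of the algorithm and run it on $f_W$ for at most $K-1$ evaluations. Count its output, if any, as one more query.

Say that a query $x$ *exposes* a cut $\ell$ if $f_W(x)>\ell(x)-\kappa$. The point $z_\ell$ exposes $\ell$. If no query exposes $\ell^*$, then the run on $f$ is identical to the run on $f_W$, and it does not return $z_{\ell^*}$. Since $\ell^*$ is independent of the run on $f_W$, it suffices to bound the expected number of exposed cuts.

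We reveal $W$ only as needed. Let $R$ be the set of its members discovered so far. To answer a query $x$, repeat the following round. Choose $\psi$ admissible for $R$ with $\psi(x)=f_R(x)$, and inspect the marks in $H(\psi)$. If some of them belong to $W$, add those to $R$ and begin another round. Otherwise $\psi$ is admissible for $W$, so $f_W(x)=f_R(x)$ and the query is answered.

Each round inspects fewer than $r$ marks. At its first inspection, a mark belongs to $W$ with conditional probability $p$. If $R^*$ denotes the final set $R$, there are at most $K+|R^*|$ rounds. Hence $\mathbb E|R^*|\le pr(K+\mathbb E|R^*|)$. Since $pr\le1/2$,

$$\mathbb E|R^*|\le2prK.\tag{5}$$

We claim that each query $x$ exposes fewer than $r$ cuts that are incident with no member of $R^*$. Suppose that it exposes $r$ such cuts. The intersection of their graphs in $R^{n+1}$ equals the intersection of at most $n+2$ of these graphs. Let $\psi$ be the mean of the cuts in this subfamily, minus $\kappa$.

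By (A), a mark in $H(\psi)$ is incident with every cut in the subfamily, and hence with all $r$ cuts. By (C), there are fewer than $r$ such marks, and none of them belongs to $R^*$. So $\psi$ is admissible for the set $R$ at the time when $x$ is answered. This gives $f_W(x)\le\psi(x)$. But $x$ exposes every cut in the subfamily, so $f_W(x)>\psi(x)$. This contradiction proves the claim.

By (B), the number of exposed cuts is therefore at most $I|R^*|+rK$. By (5), its expectation is at most $(2\Gamma+1)rK\le3\Gamma rK$. It follows that $3/5\le3\Gamma rK/M$, which is the required inequality. ∎

It remains to choose the parameters.

**THEOREM 7.** *There is an absolute constant $c>0$ with the following properties.*

(i) *Put $\omega=\min\{N,1/\varepsilon\}$. If $n\ge1600$, $\omega\ge n^{15}$ and $N\le\varepsilon^{-n}$, then*

$$\ln E(n,N,\varepsilon)\ge c\sqrt{n\ln N\ln\omega}.$$

(ii) *If $N$ is sufficiently large and $\varepsilon\le N^{-6}$, then*

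$$E(4,N,\varepsilon)\ge c\,N^{3/2}/\ln^{5/2}N.$$

*Proof.* (i) Let $q$ be the largest even integer not exceeding $\omega^{1/12}$. Then $\varepsilon\le q^{-12}$ and $q\ge n^{5/4}-2\ge4(n+2)$. Put

$$k=\min\Big\{\Big\lfloor\frac{\ln N}{7\ln q}\Big\rfloor,\ \Big\lfloor\frac n{1600}\Big\rfloor\Big\}\ge1,$$

and let $j$ be the largest even integer with $4kj^2\le n$. Then $j\ge20$ and $kj\ge\sqrt{nk}/4$.

We have $P+1\le q^n$, so $\Gamma\le q^3(\ln q)/16$ and $21\Gamma\le q^4$. Therefore

$$21\Gamma(2jq^2)^k\le q^{3k+4}\le q^{7k}\le N.$$

With $r=q^{kj/2}+1$, we also have $2\Gamma r\le q^{kj/2+4}\le I$. Theorem 6 now gives $E+1\ge q^{kj/2-4}$. Since $kj\ge20$, this implies $E\ge q^{kj/4}$, and hence

$$\ln E\ge\tfrac1{16}\sqrt{n\cdot k\ln q\cdot\ln q}.$$

Here $\ln q\ge(\ln\omega)/24$. The assumption $N\le\varepsilon^{-n}$ gives $\ln N\le n\ln\omega$. For either value of the minimum defining $k$, the product $k\ln q$ is therefore at least an absolute constant times $\ln N$. This proves (i).

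(ii) Take $n=4$, $j=k=1$ and $r=2$. The marks and cuts are then the points and lines of a planar grid with the extremal Szemerédi–Trotter order of incidences. We have $I=q$, $M=q^3$ and $\Gamma=144\ln(2q^3+1)$.

Let $q$ be the largest even integer with $42\Gamma q^2\le N$. Then $q$ is of order $\sqrt{N/\ln N}$, and $\varepsilon\le N^{-6}\le q^{-12}$. For large $N$, we also have $q\ge24$ and $4\Gamma\le q$. Theorem 6 gives $E+1\ge q^3/(10\Gamma)$, and (ii) follows. ∎

When $N\le\varepsilon^{-n}$, the term $\ln N$ in Theorem 5 is at most the square-root term. Theorems 5 and 7 thus establish statements (i)–(iii) of the Introduction.

We have not determined the exact exponent of $N$ for $n=3$ or for any $n\ge5$. Nor do the proofs decide whether an exponent $O(\sqrt n)$ can be combined with polylogarithmic dependence on $1/\varepsilon$. By Theorem 4, this would follow from a version of Theorem 2 with exponent $O(\sqrt n)$.
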